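# How Much Rank Does Low-Rank Gradient Descent Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Gradient Descent (LRGD) replaces each gradient by its projection onto an $r$-dimensional subspace of $\mathbb R^p$. Its known analysis assumes that all gradients of the objective lie near this subspace, which for a strongly convex objective forces $r=p$. We drop this assumption and ask how large $r$ must be for every step to have relative error at most $\eta$. Consider reducing the gradient norm from $G$ to $\epsilon$ on a function with condition number $\kappa\ge\eta^{-2}$, with $\eta$ below a universal constant. If the subspace is grown from full gradients computed at the iterates, the worst-case answer is $\Theta((\kappa/\eta)^{2/3}\log(G/\epsilon))$. A version of LRGD that uses only directional derivatives attains this bound in every dimension, and no rule for choosing when to compute full gradients does better. If the steps may instead be chosen with full knowledge of the function, the answer is $\Theta((\sqrt\kappa/\eta)\log(G/\epsilon))$. The main tool is an inequality, valid for all smooth convex functions, that bounds the total squared length of the new gradient components found by LRGD independently of the number of iterations.

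## 1 Introduction

When derivatives are computed one direction at a time, a step of gradient descent (GD) on $f:\mathbb R^p\to\mathbb R$ costs $p$ oracle calls. Cosson, Jadbabaie, Makur, Reisizadeh and Shah [1] proposed LRGD to lower this cost. It computes $r$ full gradients, lets $H$ be their span, and then moves along $\Pi_H\nabla f$ at $r$ calls per step. Their guarantees apply to *approximately rank-$r$* functions. These satisfy, for some $r$-dimensional subspace $H$ and constants $\eta<1$ and $\epsilon_0$,

$$\|\nabla f(\theta)-\Pi_H\nabla f(\theta)\|\le\eta\|\nabla f(\theta)\|+\epsilon_0\qquad\text{for all }\theta. \tag{1}$$

The gradient map of a strongly convex function is onto, so such a function satisfies (1) only when $r=p$ (compare [1, Proposition 2.3]). However, the descent argument in [1] needs the error bound only at the iterates. This leads to the following question.

> *With no low-rank assumption on the objective, how many dimensions does LRGD need in order to keep each of its own steps accurate?*

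Write $G=\|\nabla f(\theta_0)\|$ and $\Lambda=\log(G/\epsilon)$, where $\epsilon$ is the target gradient norm. Adding every gradient to the subspace gives $O(\kappa\Lambda)$ dimensions. For subspaces built from gradients at the iterates, the classical lower bound [7] has order $\sqrt\kappa\,\Lambda$. We show that neither exponent is the right one.

| Accurate steps allowed | Quantity | Upper bound | Lower bound |
|---|---|---|---|
| Projections onto the span of sampled gradients | full gradients | $(\kappa/\eta)^{2/3}\Lambda$ [Th 3.3] | $(\kappa/\eta)^{2/3}\Lambda$ [Th 3.4] |
| Any vectors in that span | full gradients | $(\kappa/\eta)^{2/3}\Lambda$ [Th 3.3] | $(\kappa/\eta)^{2/3}$ [Th 3.5] |
| Any vectors | dimension | $(\sqrt\kappa/\eta)\Lambda$ [Th 3.6] | $(\sqrt\kappa/\eta)\Lambda$ [Th 3.6] |

*Table 1: Worst-case bounds for strongly convex functions, up to universal constants, for small $\eta$ and $\kappa\ge\eta^{-2}$.*

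**Main contributions.**

1) We give a version of LRGD that takes $T$ accurate steps on any smooth convex function using $O((T/\eta)^{2/3}\Lambda^{1/3})$ full gradients (Theorem 3.2). On strongly convex functions it has an oracle complexity of the form proved in [1], with no low-rank hypothesis (Theorem 3.3).

2) We prove that its number of full gradients is optimal in $\kappa$, $\eta$ and $\epsilon$ simultaneously (Theorem 3.4). The exponent $2/3$ persists for methods that discard, reuse or recombine the sampled gradients (Theorem 3.5).

3) We determine the smallest dimension in which accurate descent is possible at all (Theorem 3.6). Finding the subspace by sampling along the way costs an extra factor $(\eta^2\kappa)^{1/6}$ over this minimum.

**Related work.** The closest works are [1], whose Algorithms 2 and 3 update the subspace once descent within it has converged, and the adaptive method of [2]. Their guarantees depend on a rank parameter of the objective, which can be as large as $p$. Ghosh, Ng, Poirion and Takeda [3] combine random subspaces with a guiding vector that is refreshed occasionally. They obtain savings for structured objectives and near a minimizer, while their global bound for unstructured objectives has the same order as that of GD. Purely random subspaces are studied in [4, 5, 6]. A random subspace of dimension much smaller than $p$ misses most of the gradient, so its projections are not accurate in our sense.

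Accelerated methods [7], and exact minimization over the span of past gradients [8], need only about $\sqrt\kappa$ full gradients, up to logarithms. They are therefore faster than our method when only the final point matters. Our results concern methods that, like those analyzed in [1], approximate the gradient at every step.

The relative error condition is standard for inexact gradients [9]. Our main inequality is a weighted sum of convexity inequalities, in the style of performance estimation [10, 11]. One of our hard functions is a smoothed maximum of coordinates, a device from [12, 13], with weights and thresholds chosen for the present problem.

**Outline.** Section 2 defines the three classes of steps in Table 1. Section 3 presents the algorithm and the results. All proofs are in the appendices.

## 2 Formal setup and accurate runs

**Notation.** Norms are Euclidean, $\Pi_H$ is the orthogonal projection onto $H$, and $x_+=\max\{x,0\}$. Standard basis vectors are written $e_0,e_1,\dots$, and $\log$ is the natural logarithm.

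### 2.1 Preliminaries

Throughout, $f$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. By [7, Theorem 2.1.5],

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\qquad\text{for all }x,y. \tag{2}$$

The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f\|\le\epsilon$. We assume $0<\epsilon\le G/4$ and $0<\eta\le1/2$.

**Strongly convex setting.** Let $\mathcal F_\kappa$ be the class of $L$-smooth, $\mu$-strongly convex functions, in any dimension, where $\mu=L/\kappa$. They satisfy $f-f^*\le\|\nabla f\|^2/(2\mu)$.

**Computation model.** As in [1], one oracle call returns one directional derivative. A full gradient costs $p$ calls, and its projection onto a known subspace $H$ costs $\dim H$ calls.

### 2.2 Accurate runs

**Definition 2.1 (Accurate run).** A *run* is a sequence $\theta_{t+1}=\theta_t-v_t/L$ for $0\le t<T$. Write $g_t=\nabla f(\theta_t)$. The run is *$\eta$-accurate* if

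$$\|g_t-v_t\|\le\eta\|g_t\|\qquad(0\le t<T),$$

and it is *successful* if $\|g_T\|\le\epsilon$. Its *rank* is $\dim\operatorname{span}(v_0,\dots,v_{T-1})$.

We omit the additive term of (1). Before an $\epsilon$-stationary point is reached, a term $\epsilon_0\le\eta\epsilon$ can be absorbed by doubling $\eta$.

**Definition 2.2 (Sampled and projected runs).** Let $R\subseteq\{0,\dots,T-1\}$ be a set of times, called *refreshes*. Let $H_t=\operatorname{span}\{g_s:s\in R,\ s\le t\}$, with $H_{-1}=\{0\}$. A run is *sampled* if $v_t\in H_t$ for every $t$. It is *projected* if $v_t=\Pi_{H_t}g_t$ for every $t$.

Thus a projected run is LRGD with a subspace that grows at each refresh. For such a run we write

$$a_t=\Pi_{H_{t-1}}g_t,\qquad z_t=\|g_t-a_t\|.$$

## 3 Algorithm and theoretical guarantees

### 3.1 Self-refreshing LRGD

The algorithm refreshes every $\tau$ steps, and also whenever a cheap test suggests that $z_t$ is too large. The test is the usual Gaussian estimate of a norm.

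> **Algorithm 1: Self-refreshing LRGD**
>
> **Require:** $\theta_0$, $L$, $\eta$, $\epsilon$, an integer $\tau\ge1$, and $\delta\in(0,1)$.
>
> Set $H=\{0\}$. For $t=0,1,2,\dots$:
>
> 1. Compute $a_t=\Pi_Hg_t$.
> 2. Draw $m_t=\lceil4\log(4(t+1)^2/\delta)\rceil$ independent standard Gaussian vectors $\xi_i$ in $H^\perp$. Set $\hat z_t=\big(m_t^{-1}\sum_i\langle g_t,\xi_i\rangle^2\big)^{1/2}$.
> 3. If $\|a_t\|+2\hat z_t\le\epsilon$, return $\theta_t$.
> 4. If $\tau$ divides $t$ or $2\hat z_t>\eta\|a_t\|$, compute $g_t$ and set $H\leftarrow H+\operatorname{span}(g_t)$.
> 5. Set $\theta_{t+1}=\theta_t-\Pi_Hg_t/L$.

### 3.2 Rank analysis for the convex setting

Between refreshes, the norm of the projected gradient does not increase. Each refresh, however, raises its square by $z_t^2$, so this monotonicity does not limit the number of refreshes. The next lemma obtains a limit by comparing each refresh with roughly the next $\tau^2$ iterates.

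**Lemma 3.1 (Total size of new components).** *Let $f$ be convex and $L$-smooth. In any projected run, let $t_0<t_1<\dots<t_K$ be consecutive refreshes with $t_k-t_{k-1}\le\tau$ for all $k$. Then*

$$\sum_{k=1}^Kz_{t_k}^2\le14\,\tau^2\|g_{t_0}\|^2.$$

The lemma does not assume that the run is accurate. Its right side is independent of $K$ and $p$.

**Theorem 3.2 (Rank in the convex case).** *Let $f$ be convex and $L$-smooth. With probability at least $1-\delta$, the run of Algorithm 1 is $\eta$-accurate, any point it returns is $\epsilon$-stationary, and for every $T$ its first $T$ steps contain at most*

$$\lceil T/\tau\rceil+6000\,\tau^2\Lambda/\eta^2$$

*refreshes. For $T\ge\Lambda/\eta^2$ and $\tau=\lceil(\eta^2T/\Lambda)^{1/3}\rceil$, this is $O((T/\eta)^{2/3}\Lambda^{1/3})$.*

Appendices A.1 and A.2 contain the proofs. Convexity is essential. On the non-convex chain function of [14], each full gradient reveals at most one new coordinate, and the number of coordinates to be revealed has the order of the iteration bound for GD.

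### 3.3 Oracle complexity analysis for the strongly convex setting

**Theorem 3.3 (Oracle complexity without a low-rank assumption).** *Let $f\in\mathcal F_\kappa$ with $\kappa\ge\eta^{-2}$, and set $\tau=\lceil(\eta^2\kappa)^{1/3}\rceil$. With probability at least $1-\delta$, Algorithm 1 performs a successful $\eta$-accurate run with $O(\kappa\Lambda)$ steps and at most*

$$r=O\big((\kappa/\eta)^{2/3}\Lambda\big)$$

*refreshes, and it makes $O\big(\kappa\,(r+\log(1/\delta))\,\Lambda+rp\big)$ oracle calls.*

The proof is in Appendix A.3. For fixed $\eta$ and $\delta$, and for $p\ge\kappa\Lambda$, the cost is $O(\kappa^{2/3}p\Lambda)$, against $O(\kappa p\Lambda)$ for GD.

The next two results hold for every run in the stated class. They therefore cover randomized rules and rules that know $f$ in advance.

**Theorem 3.4 (Lower bound for projected runs).** *Let $\eta\le1/20$ and $\kappa\ge\eta^{-2}$. There are $f\in\mathcal F_\kappa$ and $\theta_0$ with $\|\nabla f(\theta_0)\|=G$ such that every successful $\eta$-accurate projected run satisfies*

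$$|R|\ge\dim H_{T-1}\ge\tfrac1{16}(\kappa/\eta)^{2/3}\Lambda.$$

**Theorem 3.5 (Lower bound for sampled runs).** *Let $\eta\le1/20$ and $\kappa\ge\eta^{-2}$. There are $f\in\mathcal F_\kappa$ and $\theta_0$ with $\|\nabla f(\theta_0)\|=G$ such that every $\eta$-accurate sampled run with $\|g_T\|\le G/2$ satisfies*

$$|R|\ge\tfrac1{40}(\kappa/\eta)^{2/3}.$$

Both are proved in Appendix B. In the hard function, a new coordinate enters the gradient about every $(\eta^2\kappa)^{1/3}$ steps. It exceeds the tolerance before the next one appears, so each coordinate requires its own refresh.

### 3.4 Rank analysis for freely chosen subspaces

**Theorem 3.6 (Smallest rank of an accurate run).** *There are universal constants $c,\eta_0>0$ such that the following hold.*

1) *For every $f\in\mathcal F_\kappa$ and every $\theta_0$, some successful $\eta$-accurate run has rank at most $2+9\sqrt\kappa\,\Lambda/\eta$.*

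2) *If $\eta\le\eta_0$ and $\kappa\ge\eta^{-2}$, there are $f\in\mathcal F_\kappa$ and $\theta_0$ with $\|\nabla f(\theta_0)\|=G$ such that every successful $\eta$-accurate run has rank at least $c\sqrt\kappa\,\Lambda/\eta$.*

The proof is in Appendix C. Part 2 applies in particular to LRGD with a fixed subspace, however that subspace is found. It is a geometric obstruction: a single line through $\theta_0$ contains the minimizer, but an accurate run must use many more dimensions to approach it.

**Conclusion.** Convexity alone lets LRGD stay accurate in a subspace whose dimension is independent of $p$ and sublinear in the number of steps. The exponent is $2/3$ when the subspace is sampled along the run, and $1/2$ for freely chosen steps. We have not determined whether the periodic refreshes can be dropped, whether the factor $\Lambda$ is necessary for general sampled runs, or whether the upper bound in Theorem 3.6 can be attained by projecting onto one fixed subspace.

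# Appendices

Rescaling $f$ and $\theta$ changes $L$ and $G$ arbitrarily while preserving $\kappa$, $\eta$ and $G/\epsilon$. We therefore take $L=1$, and in the lower bounds we use any convenient value of $G$.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 3.1

Shift time so that $t_0=0$, and let $U=t_K$. For $t\ge1$ put $b_t=v_t-a_t$. Within this proof, redefine $a_0=g_0$ and set $b_0=0$. Then $g_t=v_t=a_t+b_t$ at a refresh, and $v_t=a_t$ at all other times. Write $A_t=\|a_t\|^2$.

**Step 1: An inequality for each refresh.** Apply (2) with $x=\theta_u$ and $y=\theta_{u+1}$, and project the gradient difference onto $H_u$. Since $v_u\in H_u$,

$$f(\theta_u)-f(\theta_{u+1})\ge\langle a_{u+1},v_u\rangle+\tfrac12\|v_u-a_{u+1}\|^2=\tfrac12\big(\|v_u\|^2+A_{u+1}\big). \tag{3}$$

By convexity, the left side is at most $\langle g_u,v_u\rangle=\|v_u\|^2$. Hence

$$A_{u+1}\le\|v_u\|^2. \tag{4}$$

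If $t$ is a refresh and $t\le s\le U$, convexity also gives

$$f(\theta_t)-f(\theta_{s+1})\le\sum_{u=t}^s\langle a_t+b_t,v_u\rangle.$$

Combining this with (3) and completing the square, we obtain

$$\sum_{u=t}^s\Big(\|v_u-a_t\|^2-2\langle b_t,v_u\rangle\Big)\le\sum_{u=t}^s(A_t-A_{u+1}). \tag{5}$$

**Step 2: Averaging.** For every integer $w<U$, including negative ones, let $n(w)$ be the first of $t_0,\dots,t_K$ that exceeds $w$. Define $B_w=A_{n(w)}$ for $w<U$, and $B_w=0$ for $w\ge U$. Then $B_w=\|g_0\|^2$ for $w<0$. Applying (4) up to the next refresh shows that $A_{u+1}\ge B_u$ for $0\le u\le U$.

Let $M=6\tau^2$ and $\beta=M/(M+1)$, so that

$$\sum_{h\ge1}\beta^h=M,\qquad\sum_{h\ge1}h\beta^h=M(M+1).$$

Since (5) holds for every $s$, summation by parts allows decreasing positive weights to be inserted on both sides. Taking $t=n(w)$ gives

$$\sum_{u=n(w)}^U\beta^{u-w}\Big(\|v_u-a_{n(w)}\|^2-2\langle b_{n(w)},v_u\rangle\Big)\le\sum_{u>w}\beta^{u-w}(B_w-B_u). \tag{6}$$

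On the right we added the terms with $w<u<n(w)$, which vanish, and those with $u>U$, which are nonnegative.

Sum (6) over $w<U$. All series converge absolutely. For each $h\ge1$, telescoping gives $\sum_w(B_w-B_{w+h})=h\|g_0\|^2$. The right sides therefore add up to $M(M+1)\|g_0\|^2$.

**Step 3: The left sides.** For $k\ge1$ we have $\|b_{t_k}\|=z_{t_k}$. Let $\hat b_k=b_{t_k}/z_{t_k}$, or $\hat b_k=0$ if $z_{t_k}=0$. This vector lies in $H_{t_k}$ and is orthogonal to $H_{t_k-1}$, so the nonzero $\hat b_k$ are orthonormal. Put $c_{k,u}=\langle v_u,\hat b_k\rangle$, and note that $c_{k,t_k}=z_{t_k}$.

If $k\ge1$ and $t_k>w$, then $a_{n(w)}$ is orthogonal to $\hat b_k$. Bessel's inequality yields

$$\|v_u-a_{n(w)}\|^2\ge\sum_{k\ge1:\ w<t_k\le u}c_{k,u}^2.$$

Let $\nu_k=\sum_{w=t_{k-1}}^{t_k-1}\beta^{t_k-w}\le\tau$. After exchanging the order of summation, the left sides of (6) add up to at least

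$$\sum_{k=1}^K\ \sum_{u=t_k}^U\beta^{u-t_k}\big(Mc_{k,u}^2-2\nu_kz_{t_k}c_{k,u}\big).$$

For $u=t_k$, the bracket is at least $(M-2\tau)z_{t_k}^2$. For $u>t_k$ it is at least $-\tau^2z_{t_k}^2/M$, and the weights of these terms sum to at most $M$. Consequently,

$$(M-2\tau-\tau^2)\sum_{k=1}^Kz_{t_k}^2\le M(M+1)\|g_0\|^2.$$

The coefficient on the left is at least $3\tau^2$, and $M(M+1)\le42\tau^4$. ∎

### A.2 Proof of Theorem 3.2

Given the past, $m_t\hat z_t^2$ is distributed as $z_t^2$ times a $\chi^2$ variable with $m_t$ degrees of freedom. Apply the Chernoff tail bound $(xe^{1-x})^{m_t/2}$ at $x=1/4$ and $x=4$. It shows that

$$z_t/2\le\hat z_t\le2z_t \tag{7}$$

fails with probability at most $2e^{-m_t/4}\le\delta/(2(t+1)^2)$. So (7) holds for all $t$ with probability at least $1-\delta$. On this event:

- A returned point has $\|g_t\|\le\|a_t\|+z_t\le\epsilon$.
- If a step is taken at time $t$, then $\epsilon<\|a_t\|+4z_t\le5\|g_t\|$.
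- A step without a refresh has $z_t\le\eta\|a_t\|\le\eta\|g_t\|$, and a step with a refresh is exact. The run is therefore $\eta$-accurate.
- A refresh at a time not divisible by $\tau$ has $4z_t>\eta\|a_t\|$, and hence $z_t\ge\eta\|g_t\|/5$.

It remains to count the refreshes of the last kind. Let $G_j=2^{-j}G$. Put such a time $t$ in $\mathcal T_0$ if $\|g_t\|>G/2$, and in $\mathcal T_j$, for $j\ge1$, if $G_j/2<\|g_t\|\le G_j$. Every $t\in\mathcal T_j$ has $z_t\ge\eta G_j/10$.

Consecutive refreshes are at most $\tau$ apart. Apply Lemma 3.1 from time $0$ if $j=0$, and from the first element of $\mathcal T_j$ if $j\ge1$. In both cases the starting gradient has norm at most $G_j$, so

$$\sum_{t\in\mathcal T_j}z_t^2\le(1+14\tau^2)G_j^2.$$

It follows that $|\mathcal T_j|\le1500\tau^2/\eta^2$. A nonempty class has $G_j>\epsilon/5$, so there are at most $\log_2(10G/\epsilon)\le4\Lambda$ nonempty classes. Adding the $\lceil T/\tau\rceil$ periodic refreshes completes the count. ∎

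### A.3 Proof of Theorem 3.3

Work on the event (7). Each step has $\|v_t\|^2\ge(1-\eta^2)\|g_t\|^2$, so by (3) it lowers $f$ by at least $\frac38\|g_t\|^2$. Strong convexity then gives

$$f(\theta_t)-f^*\le e^{-3t/(4\kappa)}\,\kappa G^2/2.$$

After $\lceil8\kappa\Lambda/3\rceil$ steps, this is at most $\kappa\epsilon^2/2$. Every further step lowers $f$ by at least $3\epsilon^2/200$, so at most $34\kappa$ further steps occur. The algorithm thus stops after $T=O(\kappa\Lambda)$ steps, and Theorem 3.2 gives the bound $r$.

The refreshes cost at most $rp$ calls. The remaining work at time $t$ costs at most $r+m_t=O(r+\log(1/\delta))$ calls. ∎

## B Proofs of the lower bounds for sampled subspaces

### B.1 The hard function

Set $\mu=1/\kappa$, $\rho=4(\eta^2\kappa)^{1/3}$ and $\lambda=\mu\rho=4(\eta/\kappa)^{2/3}$. The hypotheses on $\eta$ and $\kappa$ imply

$$\rho\ge4,\qquad\rho\sqrt\lambda=8\eta,\qquad\lambda\le1/100,\qquad\lambda\rho\le1/25.$$

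For $k\ge0$, define

$$W_k=(1+\lambda)^k,\qquad F_k=(1-\lambda)^k,\qquad s_k=F_k/W_k.$$

Define weights and thresholds by

$$w_0=1,\quad w_{k+1}=\sqrt{\lambda W_k},\qquad h_0=0,\quad h_{k+1}=h_k+\rho s_k.$$

Then $s_{k+1}\ge0.98s_k$, and induction on $k$ gives

$$\sum_{i\le k}w_i^2=W_k,\qquad1-\mu\sum_{i\le k}w_i^2(h_k-h_i)=F_k. \tag{8}$$

For an integer $K$ to be chosen and $x=(x_0,\dots,x_K)$, let

$$f(x)=\frac\mu2\|x\|^2+\frac1{1-\mu}\min_{\ell\in\mathbb R}\Big\{-\ell+\frac12\sum_{i=0}^K\big(w_i(\ell-h_i)-(1-\mu)x_i\big)_+^2\Big\}.$$

The minimizing $\ell$, which we call the *level* of $x$, is the unique solution of

$$\sum_{i=0}^Kw_iq_i=1,\qquad\text{where }q_i=\big(w_i(\ell-h_i)-(1-\mu)x_i\big)_+. \tag{9}$$

The second term of $f$ is a partial minimum of a jointly convex, differentiable function. It is therefore convex, with gradient $-q$, so

$$\nabla f(x)=\mu x-q.$$

Equation (9) also says that $q$ is the projection of the vector $(-w_ih_i-(1-\mu)x_i)_i$ onto the convex set $\{q\ge0:\langle w,q\rangle=1\}$. Thus $q$ is $(1-\mu)$-Lipschitz in $x$, and $f\in\mathcal F_\kappa$.

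Start at $\theta_0=0$. Write $\ell_t$ and $q^t$ for the level and the vector $q$ at $\theta_t$. Then $\ell_0=1$, $g_0=-e_0$ and $G=1$. Accuracy forces a refresh at time $0$.

### B.2 Proof of Theorem 3.4

Take $K=\lceil\Lambda/\lambda\rceil$. We claim that, until $H_t$ is the whole space, each $t<T$ has an index $k$ such that

$$H_t=\operatorname{span}(e_0,\dots,e_k),\qquad\theta_{t+1}=\sum_{i\le k}w_i(\ell_t-h_i)e_i,\qquad h_k\le\ell_t\le h_{k+1}+\frac{\rho s_k}4. \tag{10}$$

This holds at $t=0$ with $k=0$. Suppose it holds at time $t$ with $k<K$.

**The next gradient.** At $\theta_{t+1}$, for $\ell\ge\ell_t$ and $i\le k$, we have $q_i=w_i(\ell-\ell_t)+\mu w_i(\ell_t-h_i)$. By (8), equation (9) becomes

$$W_k(\ell-\ell_t)+\sum_{i>k}w_i^2(\ell-h_i)_+=F_k-\mu W_k(\ell_t-h_k).$$

The right side lies in $[0.98F_k,F_k]$. For $\ell\le\ell_t+s_k$, we have

$$\ell\le h_{k+1}+\rho s_k/2\le h_{k+2}.$$

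In that range only $i=k+1$ contributes to the sum on the left, and it contributes at most $\lambda\rho F_k/2\le F_k/50$. By continuity, the solution satisfies

$$s_k/2\le\ell_{t+1}-\ell_t\le s_k,\qquad\ell_{t+1}\le h_{k+2}.$$

Hence

$$g_{t+1}=-(\ell_{t+1}-\ell_t)\sum_{i\le k}w_ie_i-z\,e_{k+1},\qquad z=w_{k+1}(\ell_{t+1}-h_{k+1})_+. \tag{11}$$

The first term has norm between $\gamma_k/2$ and $\gamma_k$, where $\gamma_k=s_k\sqrt{W_k}\ge e^{-2\lambda k}$.

**The next step.** Suppose $t+1<T$. If $t+1$ is a refresh and $z>0$, then the subspace gains $e_{k+1}$, and (10) holds at time $t+1$ with index $k+1$.

Otherwise the subspace is unchanged. Accuracy gives $z\le\eta(\gamma_k+z)$, so $z\le2\eta\gamma_k$. Therefore

$$\ell_{t+1}-h_{k+1}\le\frac{2\eta\gamma_k}{w_{k+1}}=\frac{2\eta s_k}{\sqrt\lambda}=\frac{\rho s_k}4,$$

and (10) holds at time $t+1$ with index $k$. This proves the claim.

**The final dimension.** If $H_{T-1}$ is the whole space, the theorem follows from the choice of $K$. Otherwise, (11) at $t=T-1$ gives $\epsilon\ge\|g_T\|\ge e^{-2\lambda k}/2$. Since $\Lambda\ge\log4$,

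$$k\ge\frac{\Lambda-\log2}{2\lambda}\ge\frac\Lambda{4\lambda}=\frac1{16}(\kappa/\eta)^{2/3}\Lambda.\qquad∎$$

### B.3 Proof of Theorem 3.5

Take $K=\lfloor1/(10\lambda)\rfloor$. A prime denotes deletion of coordinate $0$. Since $W_K\le e^{0.1}\le10/9$ and $F_K\ge0.9$, we have $\|w'\|\le1/3$, and $0.81\le s_k\le1$ for $k\le K$. With $d_t=g_t-v_t$, the run obeys

$$\theta_{t+1}=(1-\mu)\theta_t+q^t+d_t. \tag{12}$$

**The level cannot rise quickly.** We show by induction that

$$\|(q^t)'\|\le0.6,\qquad\mu\|\theta_t\|\le1.4. \tag{13}$$

This is true at $t=0$. If it holds at time $t$, then (9) gives $0.8\le q_0^t\le1$, so $\|q^t\|\le1.2$ and $\|g_t\|\le3$. For $t<T$, accuracy gives $\|d_t\|\le3\eta\le0.2$. By (12), the second bound in (13) holds at time $t+1$.

Equations (9) and (12) also give

$$\theta_{t+1,i}\ge w_i(\ell_t-h_i)+d_{t,i},$$

with equality for $i=0$ because $q_0^t>0$. Put $D=\ell_{t+1}-(1-\mu)\ell_t$. Then $1\ge q_0^{t+1}\ge D-0.2$, that is,

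$$\ell_{t+1}\le(1-\mu)\ell_t+1.2. \tag{14}$$

For $i\ge1$ we obtain

$$q_i^{t+1}\le\big(w_i(D-\mu h_i)+|d_{t,i}|\big)_+\le1.2w_i+|d_{t,i}|.$$

Thus $\|(q^{t+1})'\|\le0.4+0.2$, which completes the induction.

**Each refresh reveals at most one coordinate.** Let $k_t$ be the least index with $H_t\subseteq\operatorname{span}(e_0,\dots,e_{k_t})$, so $k_0=0$. Suppose $k=k_t<K$. The vectors $\theta_t$, $v_t$ and $\theta_{t+1}$ vanish beyond coordinate $k$. Looking at coordinate $k+1$ of $d_t$, we find

$$w_{k+1}(\ell_t-h_{k+1})_+\le3\eta.$$

Since $w_{k+1}\ge\sqrt\lambda=8\eta/\rho$, this gives $\ell_t\le h_{k+1}+3\rho/8$. By (14) and $\rho\ge4$,

$$\ell_{t+1}\le h_{k+1}+0.675\rho\le h_{k+2}. \tag{15}$$

So $g_{t+1}$ vanishes beyond coordinate $k+1$. The index $k_t$ therefore grows only at refreshes, and by at most one each time.

**All coordinates must be revealed.** Suppose $|R|\le K$. Since $0\in R$, we have $k_{T-1}<K$, and (15) gives $\mu\ell_T\le\mu h_{K+1}\le\lambda(K+1)\le0.11$. Because $q_0^T\ge0.8$, equation (9) gives $(1-\mu)\theta_{T,0}\le\ell_T$, and so $\mu\theta_{T,0}\le0.12$. Hence

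$$\|g_T\|\ge q_0^T-\mu\theta_{T,0}\ge0.68>G/2.$$

A run with $\|g_T\|\le G/2$ must therefore have $|R|\ge K+1\ge1/(10\lambda)=\frac1{40}(\kappa/\eta)^{2/3}$. ∎

## C Proof of Theorem 3.6

### C.1 Upper bound

We replace stretches of the GD path by chords. In this subsection, $\theta_t$ and $g_t$ refer to exact GD, $E_t=\|g_t\|^2$, and $T$ is the first time with $\|g_T\|\le\epsilon$. The GD map is $(1-1/\kappa)$-Lipschitz, so $\|g_{t+1}\|\le(1-1/\kappa)\|g_t\|$. In particular, $T-1\le\kappa\Lambda$.

Partition $\{0,\dots,T-1\}$ into consecutive blocks. The block starting at $a$ ends at the largest $b\le T-1$ for which

$$(b-a)(E_a-E_b)\le\eta^2E_a/9. \tag{16}$$

**Two directions suffice for each block.** Let $D(y)=f(y)-f(\theta_a)-\langle g_a,y-\theta_a\rangle$. For exact GD, (3) reads $f(\theta_u)-f(\theta_{u+1})\ge\frac12(E_u+E_{u+1})$. Hence, for $a\le s\le b$,

$$D(\theta_s)\le\sum_{u=a}^{s-1}\Big(\langle g_a,g_u\rangle-\frac{E_u+E_{u+1}}2\Big)\le\frac12\sum_{u=a}^{s-1}(E_a-E_{u+1})\le\frac{\eta^2E_a}{18}.$$

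The function $D$ is convex, and $D(y)\ge\frac12\|\nabla f(y)-g_a\|^2$ by (2). Every $y$ in the convex hull of $\theta_a,\dots,\theta_b$ therefore satisfies

$$\|\nabla f(y)-g_a\|\le\eta\|g_a\|/3.$$

If $b>a$, move from $\theta_a$ to $\theta_b$ in $b-a$ equal steps, each using the average $\bar g$ of $g_a,\dots,g_{b-1}$. At each point $y$ visited,

$$\|\nabla f(y)-\bar g\|\le\tfrac23\eta\|g_a\|\le\eta\|\nabla f(y)\|.$$

Then take one exact step to $\theta_{b+1}$. With $J$ blocks, this gives a successful $\eta$-accurate run of rank at most $2J$.

**The number of blocks.** For each block except the last, (16) fails at $b+1$. Since $\log(1/x)\ge1-x$,

$$(b+1-a)\log(E_a/E_{b+1})>\eta^2/9.$$

Over these blocks, the first factors sum to at most $\kappa\Lambda$, and the second factors to at most $\log(E_0/E_{T-1})\le2\Lambda$. The Cauchy–Schwarz inequality gives $(J-1)\eta/3\le\sqrt{2\kappa}\,\Lambda$. Thus $2J\le2+9\sqrt\kappa\,\Lambda/\eta$. ∎

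### C.2 Lower bound

We place small bumps, each pointing in a new direction, along the slow axis of a quadratic.

**The function.** Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Let $\psi_k(\zeta)=\zeta_k\chi(\|\zeta\|)$. The gradient of $\psi_k$ and the operator norm of its Hessian are bounded by a constant $C_0\ge1$ that does not depend on the dimension. Set

$$\beta=\frac1{100C_0},\qquad\eta_0=\frac\beta4,\qquad\sigma=\frac2{\sqrt\kappa},\qquad\omega=\frac{4\eta\sigma}\beta,\qquad K=\Big\lfloor\frac\Lambda{12\omega}\Big\rfloor.$$

The hypotheses give $\omega\le\sigma\le2\eta\le1/200$ and $\sigma^2\le\omega/5$. They also give $K\ge\Lambda/(24\omega)$.

Let $c_k=(1-3\omega)^k$. On $\mathbb R\times\mathbb R^K$, define

$$B(\xi)=\beta\sum_{k=1}^K(\omega c_k)^2\,\psi_k\Big(\frac{\xi-c_ke_0}{\omega c_k}\Big),\qquad f(x,y)=\frac{\sigma^2x^2+\|y\|^2}4+B(\sigma x,y).$$

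The bumps have disjoint supports, so $\|\nabla^2B\|\le1/100$. The Hessian of $f$ thus has eigenvalues in $[0.49\sigma^2,\,0.51]$, and $f\in\mathcal F_\kappa$.

Write $u=\sigma x$. Then

$$\nabla f=\big(\sigma(u/2+\partial_uB),\ y/2+\nabla_yB\big),\qquad\|\nabla B(u,y)\|\le\omega u/50\quad\text{for }u>0.$$

Start at $u=1$ and $y=0$. This point is outside all the bumps, so $G=\sigma/2$.

**Every accurate run stays near the axis.** We claim that $u_t>0$ and $\|y_t\|\le\omega u_t/5$ for all $t$. If this holds at time $t$, then

$$\sigma u_t/4\le\|g_t\|\le\sigma u_t. \tag{17}$$

For $t<T$, accuracy now gives

$$\|g_t-v_t\|\le\eta\sigma u_t=\beta\omega u_t/4. \tag{18}$$

The first coordinate of $v_t$ therefore lies in $[0,\sigma u_t]$, so $(1-\omega/5)u_t\le u_{t+1}\le u_t$. Moreover,

$$\|y_{t+1}\|\le\frac{\|y_t\|}2+\frac{\omega u_t}{50}+\frac{\omega u_t}{400}\le\frac{\omega u_{t+1}}5.$$

This proves the claim.

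**Every bump contributes a direction.** For a successful run, (17) gives

$$u_T\le2e^{-\Lambda}\le e^{-\Lambda/2}\le e^{-6\omega K}\le c_K.$$

So for each $1\le k\le K$ there is a time $t<T$ with $u_t>c_k\ge u_{t+1}$. At that time, $u_t-c_k\le\omega c_k/4$ and $\|y_t\|\le\omega c_k/4$. The iterate is thus in the region where the $k$th bump is linear. Viewing $y_t$ as a vector with zero first coordinate, we have

$$g_t=\tfrac12\sigma u_te_0+\tfrac12y_t+\beta\omega c_ke_k.$$

The subspace $V=\operatorname{span}(e_0,v_0,\dots,v_{T-1})$ contains $e_0$, $v_t$ and $\theta_t$, and hence also $y_t$. By (18), the distance from $e_k$ to $V$ is at most $u_t/(4c_k)\le1/2$. It follows that

$$\dim V=\sum_{k=0}^K\|\Pi_Ve_k\|^2\ge1+\frac{3K}4.$$

The run therefore has rank at least $3K/4\ge\beta\sqrt\kappa\,\Lambda/(256\eta)$. ∎

## References

[1] R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh, and D. Shah. Gradient descent for low-rank functions. arXiv:2206.08257, 2022.

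[2] A. Jadbabaie, A. Makur, and A. Reisizadeh. Adaptive low-rank gradient descent. *IEEE Conference on Decision and Control*, 2023.

[3] S. Ghosh, C. Z. Q. Ng, P.-L. Poirion, and A. Takeda. Gradient descent with stochastic subspaces via persistence of memory. arXiv:2609.18416, 2026.

[4] D. Kozak, S. Becker, A. Doostan, and L. Tenorio. Stochastic subspace descent. arXiv:1904.01145, 2019.

[5] C. Cartis, Z. Shao, and E. Tansley. Random subspace cubic-regularization methods, with applications to low-rank functions. arXiv:2501.09734, 2025.

[6] G. Omiya, P.-L. Poirion, and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

[7] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, 184, 2020.

[9] R. G. Carter. On the global convergence of trust region algorithms using inexact gradient information. *SIAM Journal on Numerical Analysis*, 28, 1991.

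[10] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145, 2014.

[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

[12] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606, 2017.
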